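# Exact Planning with the Expected-Length Model of Options

Claude

*Autonomous unpublished manuscript*

## Abstract

The Expected-Length Model (ELM) simplifies an option by treating its random duration as a constant, at the price of biased values. This paper asks whether the bias can be removed without changing ELM's transition model. We study the simplest repair: plan with ELM, add the average prediction error of each state–option pair to its reward, and plan again. The update is not monotone and can enlarge the error. We prove that it nevertheless converges to the true optimal value in every finite semi-Markov decision process, for every discount factor and from every initialization. Its worst-case speed depends on a single number, the relative Jensen gap $\eta<1$ of the durations. Relative accuracy $\epsilon$ takes $O(1+\log(2/\epsilon)/\log(1/\eta))$ rounds, so for fixed options the rate improves as the horizon grows. We further prove that, for $\eta\le 1/2$, no deterministic planner that knows ELM can improve on this number of true backups by more than a constant factor.

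## 1 Introduction

Planning with options requires predicting where an option ends and how much discounting occurs along the way [Sutton *et al.*, 1999]. The Multi-Time Model (MTM) predicts the two jointly [Precup and Sutton, 1998]. Abel *et al.* [2019] proposed ELM, whose transition model keeps only the distribution of the final state and the mean duration. They bound the resulting value error for goal-based tasks in which every option may terminate in every state.

That error persists however much data is collected. It is natural to regard it as the price of the simpler model, and to ask how large it is. We ask whether it has to be paid at all: *can an agent that only ever plans with ELM's transitions recover exactly optimal behavior, just by revising its rewards?*

Some reward function always makes the optimal value a solution of ELM's Bellman equation, but that function depends on the value we are trying to find. The obvious response is to substitute the current estimate and iterate. For general approximate models this is Operator Splitting Value Iteration (OS-VI) [Rakhsha *et al.*, 2022], and it can diverge. Its guarantees require the model error, multiplied by the horizon, to be small. ELM need not meet this requirement, and models with errors of the same size as ELM's do cause divergence.

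Our main result is that the iteration always converges with ELM. We need no assumption on termination probabilities, on the reward structure, or on the variance of the durations. We then determine the worst-case rate up to constants, and prove a lower bound for all deterministic planners. The iteration is due to earlier work; our contribution is these guarantees.

## 2 Background

Let $\mathcal S$ be a finite set of decision states, each with a finite nonempty set of options, and let $\gamma\in(0,1)$. Running option $o$ from $s$ produces a final state $s'$, an integer duration $k\ge1$ with finite mean $\mu(s,o)$, and bounded rewards $r_1,\dots,r_k$. Their joint law is arbitrary. Expectations are conditional on $(s,o)$, which we usually suppress, and $\|\cdot\|$ is the maximum norm. Throughout,

$$x=\gamma^k,\qquad g=\gamma^{\mu}.$$

**Definition 1** (Multi-Time Model): *MTM has reward $R=\mathbb E[r_1+\dots+\gamma^{k-1}r_k]$ and transition operator $TV=\mathbb E[xV(s')]$.*

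The optimal value over options solves $V^*=\max_o\{R+TV^*\}$. A *true backup* of $V$ is an evaluation of $R+TV$ at all state–option pairs.

**Definition 2** (Expected-Length Model): *ELM has transition operator $\hat TV=g\,\mathbb E[V(s')]$.*

The property of ELM that we exploit is that $g$ is the geometric mean of $x$:

$$\mathbb E\ln(x/g)=0,\qquad\text{and hence}\qquad g\le\mathbb Ex. \tag{1}$$

## 3 Correcting the Expected-Length Model

### 3.1 Main Idea

We hold $\hat T$ fixed and revise one scalar per state–option pair.

**Definition 3** (Corrected ELM): *Start from any $V_0$. In round $n\ge1$, set*

$$R_n=R+\mathbb E[(x-g)V_{n-1}(s')],$$

*and solve $V_n=\max_o\{R_n+\hat TV_n\}$. Let $\pi_n$ be a maximizing policy.*

Thus $R_n$ is the reward with which ELM predicts the true backup of $V_{n-1}$ correctly. A round costs one true backup and one call to an ELM planner. The natural choice of $V_0$ is the ordinary ELM solution.

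**Definition 4** (Jensen gap): *The relative Jensen gap is*

$$\eta=\max_{s,o}\frac{\mathbb E[\gamma^k]-\gamma^{\mu}}{1-\gamma^{\mu}}.$$

We always have $0\le\eta\le\gamma$, and $\eta=0$ exactly when all durations are deterministic. By (1),

$$1-\mathbb Ex\ge(1-\eta)(1-g),\qquad \mathbb E|x-g|\le\mathbb E[1-x]+(1-g)\le2(1-g). \tag{2}$$

We write $e_n=V_n-V^*$.

### 3.2 Intuition

**Example 1.** *There are two states and one option, and $\gamma=0.999$. From either state, the option ends in the first state after one step with probability $0.9$. Otherwise it ends in the second state after $91$ steps. Thus $\mu=10$ and $\eta\approx0.035$.*

Starting from $e_0=(1,-1)$, the error norms are approximately $1,\ 1.58,\ 0.056,\ 0.002$. The first round makes matters worse, so the update is not a contraction in the maximum norm.

The size of the model error cannot explain the recovery. Suppose instead that the option always lasts ten steps and swaps the two states with probability $0.8(1-g)$, while the model says it never swaps. This model's error has almost the same norm. Yet every round multiplies $(1,-1)$ by $-1.6g$, and the iteration diverges.

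For a fixed policy, (1) explains the difference.

**Proposition 1.** *For any deterministic policy, every eigenvalue $\zeta$ of the error map $(I-\hat T)^{-1}(T-\hat T)$ satisfies*

$$|\zeta|^2\le\max_{s,o}\frac{\mathbb Ex^2-g^2}{1-g^2}<1.$$

*Proof.* An eigenvector $f$ satisfies $\zeta f(s)=\mathbb E[(\zeta g+x-g)f(s')]$. At a state maximizing $|f|$, this gives $|\zeta|^2\le\mathbb E|\zeta g+x-g|^2$. Since $\mathbb E[x-g]\ge0$,

$$|\zeta|^2(1-g^2)\le2g|\zeta|\,\mathbb E[x-g]+\mathbb E(x-g)^2\le\max\{1,|\zeta|\}\,(\mathbb Ex^2-g^2).$$

As $\mathbb Ex^2<1$, this forces $|\zeta|<1$, and the bound follows. ∎

### 3.3 Difficulty of the Control Problem

Proposition 1 does not settle the question, because the planner changes its policy between rounds and products of stable matrices can be unstable. Let $\Gamma(s,o)=V^*(s)-(R+TV^*)(s,o)$. It is nonnegative and vanishes for optimal options. Subtracting $V^*$ in Definition 3 gives

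$$e_n(s)=\max_o\{w_n(s,o)-\Gamma(s,o)\},\qquad w_n=\mathbb E[g\,e_n(s')+(x-g)\,e_{n-1}(s')]. \tag{3}$$

The factor $x-g$ takes both signs, which rules out the usual monotonicity arguments. We therefore track each state's errors over several consecutive rounds, using inequalities that survive both the signed average and the maximum in (3).

### 3.4 Analysis

The remaining proofs appear in the appendix. Our first lemma gives fast convergence when the Jensen gap is small.

**Lemma 1.** *For all $n\ge1$, $\|e_n\|\le2\|e_{n-1}\|$ and $\|e_n\|\le2(10\sqrt\eta)^{n-1}\|e_0\|$.*

The second lemma covers every $\eta<1$. For a real sequence $u$, write $d_n=u_n-u_{n-1}$. A *test* is one of the following linear forms $\ell_n(u)$, together with its threshold $h$.

| Test | $\ell_n(u)$ | $h$ |
|---|---|---|
| $A_\theta$, $0\le\theta\le1$ | $d_n+\theta d_{n-1}$ | $1+\theta^2/2$ |
| $B_\theta$, $0\le\theta\le5/8$ | $-d_n+\theta d_{n-1}$ | $0.96+0.8\theta^2$ |
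| $C$ | $u_{n-2}-u_n$ | $1.59$ |
| $D^+$ | $u_n-u_{n-3}$ | $1.81$ |
| $D^-$ | $u_{n-3}-u_n$ | $1.84$ |
| $E^+$ | $u_n$ | $1.001$ |
| $E^-$ | $-u_n$ | $0.961$ |

For $n\ge3$, let $m_n$ be the maximum of $\ell_n(e(s))/h$ over all tests and states, where $e(s)=(e_0(s),e_1(s),\dots)$.

**Lemma 2.** *The largest test ratio contracts over every four rounds. More formally, with $\delta=(1-\eta)/50000$, for all $n\ge7$,*

$$m_n\le\frac{\max\{m_{n-1},m_{n-2},m_{n-3},m_{n-4}\}}{1+\delta}.$$

Together the lemmas give our main result.

**Theorem 1.** *Corrected ELM converges to $V^*$ in every finite semi-Markov decision process. More formally, there is an absolute constant $c_0>0$ such that, for all $V_0$ and $n\ge1$,*

$$\|V_n-V^*\|\le300\,\rho^{\,n-1}\|V_0-V^*\|,\qquad \rho=\min\{10\sqrt\eta,\ 1-c_0(1-\eta)\}.$$

The proof gives $c_0=4\cdot10^{-6}$, which we have not optimized.

**Corollary 1.**

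*(a) For $0<\epsilon\le1$, the error is at most $\epsilon\|e_0\|$ after $O(1+\log(2/\epsilon)/\log(1/\eta))$ rounds.*

*(b) If every option satisfies $\mathbb E[k-j\mid k>j]\le L$ for all $j\ge0$, then*

$$\eta\le\frac{(1-\gamma)L}{1+(1-\gamma)L}.$$

*(c) The true loss of $\pi_n$ is at most $\|e_n\|+\frac{2}{1-\eta}\|V_n-V_{n-1}\|$. In particular, $\pi_n$ is exactly optimal for all large $n$.*

**Remark 1.** *Under the assumption of Abel et al. that termination probabilities are at least $\beta_{\min}$, part (b) holds with $L=1/\beta_{\min}$. For Markov options that may start wherever they may continue, it holds with $L=\max\mu$. As $\gamma\to1$, the rate of value iteration tends to $1$, whereas $\rho\le10\sqrt{(1-\gamma)L}$ tends to $0$.*

**Remark 2.** *Theorem 1 also applies to the empirical law of any batch containing a rollout of each pair. Each backup is then one pass over the batch, and the limit is the optimal value of the empirical MTM.*

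## 4 Related Work

Closest to our work is OS-VI [Rakhsha *et al.*, 2022], of which Definition 3 is the semi-Markov version. Its maximum-norm analysis gives the rate $\frac{\gamma}{1-\gamma}\|P-\hat P\|_\infty$ for a true kernel $P$ and a model $\hat P$. The corresponding quantity in Example 1 is $1.58$. More generally, when the final state reveals the duration, it tends to $\max\mathbb E|k-\mu|/\mu$ as $\gamma\to1$. Such a bound yields neither unconditional convergence nor a vanishing rate.

Later methods change the update. Rakhsha *et al.* [2024] correct the transition model itself by matching moments. Implicit-Euler Value Iteration [2026] keeps the approximate kernel and corrects rewards, but adds a step size and an inner depth, chosen to guarantee contraction for any Markov model. Theorem 1 shows that ELM needs neither modification.

Bacon and Precup [2016] show that options induce regular matrix splittings, whose convergence rests on nonnegativity. Our splitting is generally not regular, since $T-\hat T$ has entries of both signs.

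We borrow three techniques. Lemma 1 uses a total-variance argument in the manner of Azar *et al.* [2013]. Lemma 2 follows the invariant-set approach to stability [Blanchini, 1999], with constraints that are max-closed in the sense of Jeavons and Cooper [1995]. Theorem 2 below uses a resisting oracle [Nemirovski and Yudin, 1983].

## 5 Lower Bounds

Both terms in the rate $\rho$ have the right order.

**Proposition 2.** *For every $\eta\in(0,1)$ there is an instance on which corrected ELM converges at rate exactly $\eta$. There is also a sequence of instances with $\eta\to0$ on which its rate is $(1+o(1))\sqrt\eta$.*

Next we consider planners that use true backups in any way they like.

**Theorem 2.** *Fix $\eta_0\in(0,1/2]$ and $n\ge0$. Suppose a deterministic planner knows $\gamma$, $R$ and ELM, and requests $n$ true backups of adaptively chosen functions. Then on some instance with $\eta\le\eta_0$ and $\|V^*\|=1$, its estimate of $V^*$ has error at least $(\eta_0/6)^{n+1}$.*

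Error $\epsilon$ therefore requires $n+1\ge\log(1/\epsilon)/(4\log(1/\eta_0))$. Corollary 1(a) with $V_0=0$ matches this up to constants.

## 6 Conclusion

ELM's bias can be removed entirely by revising its rewards, with no step size and no condition on the options beyond finite mean length. When options are short relative to the horizon, the number of true backups is optimal up to constants among deterministic planners.

Our results count exact backups, so they do not establish savings in samples or total computation. The constant $c_0$ is very small, and Theorem 2 does not address $\eta$ close to $1$. Sharpening the constant and allowing noisy corrections are natural next steps.

## References

[Abel *et al.*, 2019] D. Abel, J. Winder, M. desJardins, and M. Littman. The expected-length model of options. In *IJCAI*, 2019.

[Azar *et al.*, 2013] M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91, 2013.

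[Bacon and Precup, 2016] P.-L. Bacon and D. Precup. A matrix splitting perspective on planning with options. arXiv:1612.00916, 2016.

[Blanchini, 1999] F. Blanchini. Set invariance in control. *Automatica*, 35, 1999.

[Implicit-Euler Value Iteration, 2026] Implicit-Euler value iteration: Long-horizon planning via stable integration of the Bellman residual flow. arXiv:2612.12052, 2026.

[Jeavons and Cooper, 1995] P. Jeavons and M. Cooper. Tractable constraints on ordered domains. *Artificial Intelligence*, 79, 1995.

[Nemirovski and Yudin, 1983] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[Precup and Sutton, 1998] D. Precup and R. S. Sutton. Multi-time models for temporally abstract planning. In *NeurIPS*, 1998.

[Rakhsha *et al.*, 2022] A. Rakhsha, A. Wang, M. Ghavamzadeh, and A. Farahmand. Operator splitting value iteration. In *NeurIPS*, 2022.

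[Rakhsha *et al.*, 2024] A. Rakhsha, M. Kemertas, M. Ghavamzadeh, and A. Farahmand. Maximum entropy model correction in reinforcement learning. In *ICLR*, 2024.

[Sutton *et al.*, 1999] R. S. Sutton, D. Precup, and S. Singh. Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning. *Artificial Intelligence*, 112, 1999.

## A Proofs

### A.1 Proof of Lemma 1

For a deterministic policy $\pi$, the matrix $N^\pi=(I-\hat T^\pi)^{-1}$ is nonnegative and satisfies $N^\pi(1-g)=\mathbf 1$. Define

$$f_n=\mathbb E[(x-g)e_{n-1}(s')],\qquad b_n=\max_{\pi,s}\,N^\pi(|f_n|-\Gamma)(s).$$

By (3), $e_n=\max_\pi N^\pi(f_n-\Gamma)$. Thus $e_n\le b_n$, and choosing a policy with $\Gamma=0$ gives $e_n\ge-b_n$. With (2), we obtain $\|e_n\|\le b_n\le2\|e_{n-1}\|$. It remains to show $b_{n+1}\le10\sqrt\eta\,b_n$.

Fix $\pi$ and write $N=N^\pi$, $b=b_n$, $G=N\Gamma$ and $\Sigma=\operatorname{Var}(e_n(s'))$. By (3), the function $v=b-e_n\in[0,2b]$ satisfies

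$$v\le\hat Tv+y,\qquad y=(1-g)b+\Gamma+|f_n|.$$

Since $N|f_n|\le b+G$, we have $Ny\le2b+2G$. Multiply the displayed inequality by $2v$ and use $2v\hat Tv\le v^2+(\hat Tv)^2$ to get

$$v^2\le(\hat Tv)^2+4by\le\hat T(v^2)-g\Sigma+4by.$$

Applying $N$ gives $N(g\Sigma)\le8b^2+8bG$. Also $\Sigma\le b^2$, so $N((1-g)\Sigma)\le b^2$. Hence $N\Sigma\le9b^2+8bG$.

For $x,g\in(0,1]$,

$$x-g-g\ln(x/g)=\int_g^x\frac{z-g}{z}\,dz\ge\frac{(x-g)^2}{2}.$$

By (1), $\operatorname{Var}x\le2\eta(1-g)$. Splitting $f_{n+1}$ into a product of means and a covariance gives $|f_{n+1}|\le\eta(1-g)b+\sqrt{2\eta(1-g)\Sigma}$. By Cauchy–Schwarz,

$$N|f_{n+1}|\le\eta b+\sqrt{2\eta(9b^2+8bG)}\le\eta b+\sqrt{18\eta}\,b+4\eta b+G.$$

Subtracting $G$ and maximizing gives $b_{n+1}\le(5\eta+\sqrt{18\eta})b\le10\sqrt\eta\,b$. ∎

### A.2 An Inequality for the Tests

Fix $n\ge7$ and $\delta\ge0$. Call a sequence $u$ *admissible* if, for every test, $\ell_n(u)\le h$ and $\ell_j(u)\le(1+\delta)h$ for $n-4\le j<n$. For a given test, write $p=\ell_n(u)$ and $q=\ell_{n-1}(u)$, and define

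$$F(\tau)=\sup_{u\text{ admissible}}(p+\tau q)-4\delta|\tau|,$$

$$\phi(t)=h(1+t)-F(t),\qquad\psi(c)=F(-c)-h.$$

On $t\ge0$, the function $\phi$ is an infimum of affine functions. Their intercepts $h-p$ and slopes $h+4\delta-q$ are nonnegative, because $h<2$. So $\phi$ is concave, nonnegative and nondecreasing there.

**Lemma 3.** *For every test, $t>0$ and $c\in(0,1)$, with $\kappa=-\ln(1-c)$, we have $\psi(c)\le2c$ and*

$$\psi(c)+0.001c\le\kappa\,\frac{\phi(t)}{t}+ht. \tag{4}$$

*Proof.* Each bound on $p+\tau q$ below is a nonnegative combination of tests, in which tests from rounds before $n$ have total weight at most $2|\tau|$. Their relaxation costs at most $4\delta|\tau|$, which $F$ subtracts. We may therefore calculate as if $\delta=0$. In each case, $\psi(c)\le2c$ is immediate from the bounds given.

Write $(d,d',d'')=(d_n,d_{n-1},d_{n-2})$. Tests $A_0$ and $B_0$ place each increment in $[-0.96,1]$.

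We use $\kappa\ge c+c^2/2$ and $\kappa\ge2.45c^2$. For the latter, the difference vanishes at $0$, and its only interior local minimum is at $c=5/7$, with value $\ln3.5-1.25>0$.

**Tests $E^\pm$.** Here $p-q=\pm d\le h-0.001$. Since $p-cq=(1-c)p+c(p-q)$, we get $\psi(c)\le-0.001c$, which implies (4).

**Tests $C$ and $D^\pm$.** Here $p-q$ is a difference of two increments, so the same decomposition gives $\psi(c)\le(1.96-h)c$. For a test of lag $j$,

$$p+q=\pm\big[(u_n-u_{n-j-1})+(u_{n-1}-u_{n-j})\big].$$

Tests $E^\pm$ bound a difference of lag four by $1.962$, and $A_1$ bounds a rise of lag two by $1.5$. Hence $p+q\le2h-\sigma$, as follows.

| Test | Bound on $p+q$ | $\sigma$ | $1.96-h$ |
|---|---|---|---|
| $C$ | $1.84+0.96$ | $0.38$ | $0.37$ |
| $D^+$ | $1.962+1.5$ | $0.158$ | $0.15$ |
| $D^-$ | $1.962+1.59$ | $0.128$ | $0.12$ |

For $t\le1$, writing $p+tq=(1-t)p+t(p+q)$ gives $\phi(t)\ge\sigma t$, and (4) follows from $\kappa\ge c$. For $t\ge1$, the term $ht$ alone suffices.

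**Tests $A_\theta$.** Put $\bar\theta=1-\theta$, $\omega=1-\theta\bar\theta$, and

$$\sigma=0.19+0.31\bar\theta+0.5\bar\theta^3\in[0.19,1].$$

We claim that $\phi(t)\ge\sigma t-t^2/2$. We have

$$p+tq=t\theta(d+d'+d'')+(1-t\theta)d+(\theta+t\bar\theta)d'.$$

If $t\le\bar\theta$, apply $D^+$ and $A_{\theta'}$ with $\theta'=(\theta+t\bar\theta)/(1-t\theta)\le1$. Using $\theta+t\bar\theta=\theta(1-t\theta)+t\omega$, this gives

$$F(t)\le h(1+t)-\sigma t+\frac{t^2\omega^2}{2(1-t\theta)}.$$

The last term is at most $t^2/2$, since $\omega\le1-t\theta\le1$.

If $\bar\theta\le t\le1$, rewrite the last two terms of $p+tq$ as $(1-t\theta)(d+d')+(t-\bar\theta)d'$. Tests $D^+$, $A_1$ and $A_0$ give $F(t)\le0.5+\theta+t+0.31t\theta$. Therefore

$$\phi(t)\ge\sigma t+\tfrac12\bar\theta^2-\tfrac12t\bar\theta(1+\omega)\ge\sigma t-\tfrac12t^2.$$

For $t\ge1$, the claim follows because $\phi$ is nondecreasing and $\sigma\le1$. The right side of (4) is thus at least

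$$\kappa\max\{\sigma-t/2,\,0\}+ht\ \ge\ \min\{\sigma\kappa,\ 2\sigma h\}. \tag{5}$$

Next, $p-cq=d+(\theta-c)d'-c\theta d''$. Use $A_{\theta-c}$ when $c\le\theta$, and the increment bounds for all remaining terms. This gives

$$\psi(c)\le\begin{cases}c^2/2-0.04c\theta\le0.46c^2,&c\le\theta,\\ 0.96(c-\theta+c\theta)-\theta^2/2,&c\ge\theta.\end{cases}$$

We need two elementary inequalities, verified below:

$$2\sigma h\ge0.97-\theta^2/2,\qquad \sigma\kappa\ge c-\theta+c\theta-\theta^2/2. \tag{6}$$

In both cases, $\psi(c)\le0.96-\theta^2/2\le2\sigma h-0.01$. If $c\le\theta$, then also $\psi(c)\le0.188\kappa\le\sigma\kappa-0.002c$. If $c\ge\theta$, then $\psi(c)\le0.96\sigma\kappa\le\sigma\kappa-0.007c$. With (5), this proves (4).

For the first inequality in (6), let $Q(\theta)=2\sigma h+\theta^2/2$. Its second derivative, $9-16.86\theta+18\theta^2-10\theta^3$, is decreasing and positive at $1$, so $Q$ is convex on $[0,1]$. Since $Q(0.7)=0.983285$ and $Q'(0.7)=0.00705$, we have $Q\ge0.97$.

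With $y=1-c$, the second inequality reads

$$\sigma\ln(1/y)+(1+\theta)y+\theta^2/2\ge1. \tag{7}$$

The convex functions $\sigma$ and $\theta^2/2$ dominate the piecewise linear functions $\sigma_0$ and $\nu$ that interpolate the values below. To see this, compare with their tangents at $0$, $0.4$ and $0.7$ on the three successive intervals.

| $\theta$ | $0$ | $0.2$ | $0.55$ | $1$ |
|---|---|---|---|---|
| $\sigma_0$ | $1$ | $0.63$ | $0.35$ | $0.16$ |
| $\nu$ | $0$ | $0$ | $0.14$ | $0.45$ |
| $\sigma_0\big(1+\ln\frac{1+\theta}{\sigma_0}\big)+\nu$ | $1$ | $>1.03$ | $>1.01$ | $>1.01$ |

After substituting $\sigma_0$ and $\nu$, the left side of (7) is piecewise linear in $\theta$, so it suffices to check the four nodes. At each node, its minimum over $y>0$ is the entry in the last row.

**Tests $B_\theta$.** For all $a\ge0$ we have $-d+ad'\le0.96+0.8a^2$. For $a>5/8$, this follows from $B_{5/8}$ and $d'\le1$, since the parabola has slope $1$ at $5/8$. Applying it to $p-cq=-d+(\theta+c)d'-c\theta d''$ gives the first bound below, and $-q\le1+0.96\theta$ gives the second:

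$$\psi(c)\le2.56\theta c+0.8c^2,\qquad\psi(c)\le(1+0.96\theta)c. \tag{8}$$

We bound $p+tq=-d+(\theta-t)d'+t\theta d''$ in three ranges.

*(i) $\theta\le t\le0.63$.* Combining $B_0$, $C$ and $d''\le1$ gives $F(t)\le0.96+0.63(t-\theta)+t\theta$. Hence $\phi(t)\ge0.33t+0.8\theta^2$. By the AM–GM inequality and $\kappa\ge2.45c^2$, the right side of (4) is at least

$$0.33\kappa+0.8\theta^2\kappa/t+0.96t\ \ge\ 0.8c^2+0.003c+2.7\theta c.$$

This suffices by (8).

*(ii) $t\ge0.63$.* By monotonicity and (i), $\phi(t)\ge0.2+0.8\theta^2$. The right side of (4) is at least

$$2\sqrt{0.96\,\kappa\,\phi(t)}\ge c\sqrt{1.8+7.2\theta^2}\ge(1.1+\theta)c,$$

which again suffices.

*(iii) $t\le\theta$.* Test $B_{\theta-t}$ and $d''\le1$ give $\phi(t)\ge t(\sigma-0.8t)$, where now $\sigma=h+0.6\theta$. So the right side of (4) is at least $\kappa(\sigma-0.8t)+ht$. This is affine in $t$, and at $t=\theta$ it is at least the bound used in (i). It remains to check $t=0$, where

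$$\sigma\kappa-\psi(c)\ge c\,\big[\sigma-2.56\theta+(\sigma/2-0.8)c\big].$$

The bracket is affine in $c$. Its values at $c=0$ and $c=1$ are $0.96-1.96\theta+0.8\theta^2$ and $0.64-1.66\theta+1.2\theta^2$. Both decrease on $[0,5/8]$ and exceed $0.04$ at $5/8$. ∎

### A.3 Proof of Lemma 2

We first remove the maximum from (3). For every test and state $s$, there is an option $o$ with

$$\ell_n(e(s))\le\ell_n(w(s,o))=\mathbb E\big[g\,\ell_n(e(s'))+(x-g)\,\ell_{n-1}(e(s'))\big]. \tag{9}$$

For $E^-$, choose $o$ with $\Gamma(s,o)=0$. Every other test has exactly one positive coefficient as a form in $u$, and its coefficients have nonnegative sum. Choose $o$ attaining the maximum in (3) in the round with the positive coefficient. Then $\ell_n(e(s))\le\ell_n(w(s,o)-\Gamma(s,o))\le\ell_n(w(s,o))$, proving (9).

Suppose the lemma fails at $n$. Then $m_n>0$, and since (9) is homogeneous we may rescale so that $m_n=1$. Every sequence $e(s')$ is now admissible. Take a test and state attaining $m_n$, and the option from (9). Put

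$$\tau=x/g-1,\qquad t=1/g-1,\qquad\lambda=\phi(t)/t.$$

Then $-1<\tau\le t$. We claim that

$$F(\tau)+\lambda\ln(1+\tau)\le h(1+t)-\frac{t-\tau}{5000}. \tag{10}$$

If $\tau\ge0$, concavity gives $\phi(\tau)\ge\lambda\tau\ge\lambda\ln(1+\tau)$. The left side is then at most $h(1+\tau)$, which suffices.

If $\tau=-c<0$, the left side equals $h(1+t)-Z$, where $Z=\lambda\kappa+ht-\psi(c)$. Lemma 3 gives $Z\ge0.001c$ and $Z\ge0.96t-2c$. Averaging these with weights $3999/4000$ and $1/4000$ gives $Z\ge(t+c)/5000$. This proves (10).

Multiply (10) by $g$ and take expectations. The logarithmic term vanishes by (1), while $g(1+t)=1$ and $g(t-\tau)=1-x$. By (9) and (2),

$$h\le g\,\mathbb E\big[F(\tau)+4\delta|\tau|\big]\le h-\frac{1-\mathbb Ex}{5000}+4\delta\,\mathbb E|x-g|\le h-(1-g)\Big(\frac{1-\eta}{5000}-8\delta\Big)<h,$$

a contradiction. ∎

### A.4 Proofs of Theorem 1 and Corollary 1

*Theorem 1.* Lemma 1 gives the rate $10\sqrt\eta$. For the other rate, note that the absolute coefficients of each test sum to at most $4h$. By Lemma 1, $m_3,\dots,m_6\le256\|e_0\|$. Lemma 2 and induction then give, for $n\ge3$,

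$$\|e_n\|\le1.001\,m_n\le257\,(1+\delta)^{-(n-6)/4}\|e_0\|\le300\,(1-\delta/5)^{n-1}\|e_0\|.$$

For $n\le2$, use $\|e_n\|\le4\|e_0\|$. ∎

*Corollary 1(a).* If $\eta\le10^{-4}$, then $\rho\le\eta^{1/4}$. Otherwise $\ln(1/\eta)\le10(1-\eta)$, so $\rho\le\eta^{c_0/10}$. Now apply Theorem 1.

*(b).* Define $J$ by $\Pr(J=j)=\Pr(k>j)/\mu$ for $j\ge0$. The hypothesis says that $\Pr(J\ge j)\le L\Pr(J=j)$. Hence

$$1-\mathbb E\gamma^J=(1-\gamma)\sum_{j\ge0}\gamma^j\Pr(J>j)\le(1-\gamma)L\,\mathbb E\gamma^J.$$

Also $1-\mathbb Ex=(1-\gamma)\mu\,\mathbb E\gamma^J$, and $1-g\le(1-\gamma)\mu$ by Bernoulli's inequality. So $(1-\mathbb Ex)/(1-g)\ge1/(1+(1-\gamma)L)$ for every pair.

*(c).* With all operators evaluated at $\pi_n$,

$$V_n-V^{\pi_n}=(I-T)^{-1}(T-\hat T)(V_{n-1}-V_n).$$

By (2) and $(I-T)^{-1}(1-\mathbb Ex)=\mathbf 1$, this has norm at most $\frac{2}{1-\eta}\|V_n-V_{n-1}\|$. The loss therefore tends to zero. As there are finitely many deterministic policies, it is eventually zero. ∎

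### A.5 Proofs of the Lower Bounds

All instances have one option. Each can be realized by a Markov option in a finite MDP, by inserting corridors of non-terminating states.

*Proposition 2.* With one state, (3) gives $e_n=\eta e_{n-1}$. Let $k=K$ with probability $a\in(0,1)$, and $k=1$ otherwise. Then $\eta\to\gamma(1-a)$ as $K\to\infty$, while $\eta\to0$ as $a\to0$ for fixed $K$. By continuity, every $\eta\in(0,1)$ occurs.

For the second claim, take a cycle of $M$ states. With equal probability, the option moves one place forward in one step or one place backward in three. Put $\xi=2\pi/M$ and $\gamma=1-\xi^2/4$. The function $s\mapsto e^{i\xi s}$ is an eigenvector of the error map, with eigenvalue

$$\zeta=\frac{\gamma(1-\gamma)(e^{i\xi}-\gamma e^{-i\xi})}{2(1-\gamma^2\cos\xi)}.$$

As $M\to\infty$, we have $|\zeta|\sim\xi/4$ and $\eta=\frac{\gamma(1-\gamma)}{2(1+\gamma)}\sim\xi^2/16$. The initial error $e_0(s)=\cos(\xi s)$ decays at rate $|\zeta|$. ∎

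*Theorem 2.* Let $\gamma=1-\eta_0$. Take a zero-reward sink and layers $S_0,\dots,S_{n+1}$, each with $2(n+1)$ states. Layer $S_j$ carries a mean-zero vector $v_j\in[-1,1]^{S_j}$, where $v_0$ is a fixed vector of signs.

From $s\in S_0$, the option earns $v_0(s)$ and reaches the sink in one step. From $s\in S_j$ with $j\ge1$, it earns nothing and ends at a uniform $s'\in S_{j-1}$. Given $s'$, its duration is $1$ with probability $(1+v_j(s)v_{j-1}(s'))/2$, and $3$ otherwise.

These durations are marginally uniform on $\{1,3\}$. So $\eta\le\eta_0$, and neither ELM nor $R$ depends on $v_1,\dots,v_{n+1}$. Let $\langle\cdot,\cdot\rangle$ be the inner product averaged over a layer, and let $\alpha=(\gamma-\gamma^3)/2\ge3\eta_0/8$. For $s\in S_j$ with $j\ge1$, taking inner products over $S_{j-1}$,

$$(TW)(s)=\tfrac12(\gamma+\gamma^3)\langle\mathbf 1,W\rangle+\alpha\,v_j(s)\langle v_{j-1},W\rangle. \tag{11}$$

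When the planner makes its $j$th query $W_j$, choose $v_j$ to be a vertex of the polytope of vectors in $[-1,1]^{S_j}$ orthogonal to $\mathbf 1,W_1,\dots,W_j$. There are at most $n+1$ equality constraints, so at least half the coordinates of $v_j$ are $\pm1$. Hence $\langle v_j,v_j\rangle\ge1/2$.

The vectors $v_j,\dots,v_n$ will all be orthogonal to $W_j$. By (11), the answer to query $j$ therefore depends only on $v_0,\dots,v_j$, and can be given consistently.

Finally, let $v_{n+1}$ be any mean-zero vector of signs. Both $v_{n+1}$ and $-v_{n+1}$ agree with all answers. By (11), $\|V^*\|=1$, and on the last layer

$$V^*=\pm\,\alpha^{n+1}\prod_{j=0}^{n}\langle v_j,v_j\rangle\;v_{n+1}.$$

For one of the two signs, the planner's error is at least $(\alpha/2)^{n+1}\ge(\eta_0/6)^{n+1}$. ∎
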